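\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Ot}{\widetilde O}
\newcommand{\hF}{\widehat F}
\newcommand{\tH}{\widetilde H}
\newcommand{\tV}{\widetilde V}
\newcommand{\tm}{\widetilde m}
\newcommand{\he}{\widehat e}
\newcommand{\Ch}{\mathbb Z}
\newcommand{\Nor}{\mathcal N}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\title{The coverage of fiducial balls centered at the maximum likelihood estimator for current status data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui, Hannig and Kosorok showed that the nonparametric maximum likelihood estimator is the most plausible point of their fiducial distribution for interval-censored data. They suggested using a ball of fiducial probability $1-\alpha$ around it as a simultaneous confidence set. We determine the limiting coverage of these balls for current status data, on a compact interval around which the event and inspection times have positive Lipschitz densities. For every $1\le p<\infty$, the coverage of the $L_p$ ball tends to zero faster than any power of the sample size $n$, even if $\alpha$ decreases polynomially. The radius is too short by the relative amount $\Lambda_pn^{-1/12}$, with an explicit constant, which gives a sharp lower bound on the inflation needed to restore coverage. In the supremum norm, by contrast, the coverage tends to $\Phi\{\sqrt2\,\Phi^{-1}(1-\alpha)\}$, a limit that does not depend on the two densities. A band of fiducial probability about $87.8\%$ therefore has limiting coverage $95\%$, and it involves no smoothing parameter.
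\end{abstract}

\noindent{\bf keywords:} Chernoff distribution, Confidence band, Current status data, Fiducial inference, Isotonic regression, Plausibility

\section{Introduction}

In a current status study each subject is inspected once, and one learns only whether the event of interest has already occurred. The nonparametric maximum likelihood estimator (NPMLE) $\hF$ of the event time distribution $F$ is then an isotonic regression, with pointwise error of order $n^{-1/3}$ \citep{gw92}. Pointwise confidence intervals can be obtained from likelihood ratios \citep{bw05}. Simultaneous inference is harder. For estimators of this type, \citet{d07} proved central limit theorems for the $L_p$ error, and \citet{dkl12} proved a Gumbel limit for the supremum error. The normalizing constants involve unknown derivatives, so confidence sets based on these limits need an additional smoothing step. Bands built from simultaneous binomial bounds, such as those of \citet{ddhpz23}, avoid this step but are conservative.

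\citet{chk21} introduced a fiducial distribution for interval-censored data, extending the treatment of right-censored data by \citet{ch19}. Their Proposition~3.1 says that maximizing plausibility under this distribution gives the NPMLE. From it they drew a proposal for simultaneous inference: center a ball at the NPMLE, and enlarge it until it holds a fraction $1-\alpha$ of the fiducial samples. The proposal needs nothing beyond the output of their Gibbs sampler. They did not specify a metric or study the coverage, and their Bernstein--von Mises theorem, which needs censoring intervals of length $o(n^{-2})$, does not apply to current status data. More recently, \citet{nicolay26} and \citet{loots26} found the exponential order of the volume of the polytope that carries the fiducial distribution, and \citet{lc26} discussed a predictive version. Those results do not determine the coverage of a fiducial set.

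This paper shows how far the proposal can be taken. We consider current status data, on an interval around which the event and inspection times have positive Lipschitz densities, and prove the following.

(i) For $1\le p<\infty$, the $L_p$ ball misses $F$ with probability $1-O(n^{-K})$ for every $K$. Raising its fiducial probability to $1-n^{-K}$ does not help. The radius must be multiplied by $1+\Lambda_pn^{-1/12}$, and the explicit constant $\Lambda_p$ is the threshold between limiting coverage zero and one.

(ii) The failure comes from the choice of center. At any fixed level, the $L_p$ ball around the fiducial median is smaller by a factor of order $n^{1/24}$, and yet its coverage tends to one.

(iii) For $p=\infty$, the coverage has a nondegenerate limit that depends only on $\alpha$. A change of level therefore gives an asymptotically exact band around the NPMLE.

Some related phenomena are known for Bayesian procedures. \citet{cox93} and \citet{freedman99} showed that $L_2$ credible balls in Gaussian models can have the wrong coverage. \citet{sv15} studied pointwise intervals under a Brownian motion prior, where the posterior variance is asymptotically twice the sampling variance of the posterior mean. The same factor of two appears here. \citet{cg21} found a universal overcoverage, and a recalibration, for pointwise projection-posterior intervals in monotone regression. What distinguishes the present problem is that the center is a nonlinear estimator whose error is of larger order than the spread of the fiducial distribution. The radius and the true error then agree to first order, and coverage is decided by a lower order interaction between the fiducial sample and the NPMLE.

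\section{Methodology}

\subsection{Setup and notation}

Let the event times $T_1,\ldots,T_n$ have distribution function $F$, and let the inspection times have distribution function $G$. All $2n$ variables are independent and nonnegative. We label the subjects so that the inspection times are $t_1<\cdots<t_n$, and we observe $(t_i,\delta_i)$, where $\delta_i=1\{T_i\le t_i\}$. Inference concerns $F$ on a fixed interval $[a,b]$ with $a<b$. We write $\|\cdot\|_p$ for the $L_p$ norm on $[a,b]$ with respect to Lebesgue measure, and $\|\cdot\|_\infty$ for the supremum norm there.

\begin{assumption}\label{as}
The function $G$ is continuous. On an open interval containing $[a,b]$, the functions $F$ and $G$ have positive Lipschitz derivatives $f$ and $g$.
\end{assumption}

Both current status scenarios simulated by \citet{chk21} satisfy this assumption for any $[a,b]\subset(0,5)$. Our results involve the functions
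\[
\sigma^2=F(1-F),\qquad \beta=f/g,\qquad c=(4\sigma^2\beta)^{1/3},\qquad v=2^{-1/2}\sigma\beta^{3/4}.
\]
The vector $(\hF(t_1),\ldots,\hF(t_n))$ is the isotonic regression of $(\delta_1,\ldots,\delta_n)$, and we take $\hF$ to be constant on each $[t_i,t_{i+1})$. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$. We write $\Ch$ for the minimizer of $\mathbb B(x)+x^2$, where $\mathbb B$ is a two-sided Brownian motion. Its law is Chernoff's distribution.

\subsection{Fiducial balls}

For current status data, the construction of \citet{chk21} draws $U^\star$ uniformly from the polytope
\begin{equation}\label{eq:poly}
\{u\in(0,1)^n:\ u_j<u_k\text{ whenever }j<k,\ \delta_j=1,\ \delta_k=0\}.
\end{equation}
The lower and upper fiducial bounds are
\[
F^L(t)=\max\{U_j^\star:t_j\le t,\ \delta_j=1\},\qquad
F^U(t)=\min\{U_j^\star:t_j>t,\ \delta_j=0\},
\]
with $\max\emptyset=0$ and $\min\emptyset=1$. A fiducial sample $F^\star$ is any measurably chosen function with $F^L\le F^\star\le F^U$ on $[a,b]$. The choice may be randomized, and our results hold for every choice.

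Let $\Pr^\star$ denote fiducial probability, that is, probability given the data. The ball under study has center $\hF$ and radius
\[
r_p(\alpha)=\inf\{r:\ {\Pr}^\star(\|F^\star-\hF\|_p\le r)\ge1-\alpha\}.
\]
It covers the truth if $\|F-\hF\|_p\le r_p(\alpha)$. We work with the exact fiducial distribution and do not consider Monte Carlo error.

\section{Theoretical results}

\subsection{Zero coverage in every integral norm}

Let $\psi_p=p(p-1)E|\Ch|^{p-2}$ for $p>1$, and let $\psi_1$ be twice the density of $\Ch$ at zero. These constants are positive and finite. Define
\[
\Lambda_p=\frac{\psi_p\int_a^bc(t)^{p-2}v(t)\,dt}{4p\,E|\Ch|^p\int_a^bc(t)^p\,dt}>0.
\]

\begin{theorem}\label{thm:Lp}
Suppose Assumption~\ref{as} holds and $1\le p<\infty$. For all $\epsilon,K>0$, with probability $1-O(n^{-K})$,
\[
\left|\,n^{1/12}\left\{1-\frac{r_p(\alpha)}{\|F-\hF\|_p}\right\}-\Lambda_p\right|\le\epsilon
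\qquad\text{for all }\alpha\in[n^{-K},1-n^{-K}].
\]
Consequently, if $\alpha_n\in[n^{-K},1-n^{-K}]$ and $\Lambda\ge0$ is fixed, then
\[
\Pr\left\{\|F-\hF\|_p\le(1+\Lambda n^{-1/12})\,r_p(\alpha_n)\right\}=
\begin{cases}O(n^{-K}),&\Lambda<\Lambda_p,\\ 1-O(n^{-K}),&\Lambda>\Lambda_p.\end{cases}
\]
\end{theorem}

The proposed ball is the case $\Lambda=0$. The theorem says that almost all fiducial samples are closer to the NPMLE than the truth is. In particular, a ball that contains every one of polynomially many fiducial samples still misses $F$ with probability tending to one.

The fiducial distribution itself is not too concentrated. To see this, let $\bar F(t)$ be the fiducial median of $F^\star(t)$, and define $\bar r_p(\alpha)$ like $r_p(\alpha)$ but with center $\bar F$.

\begin{proposition}\label{prop:median}
Suppose Assumption~\ref{as} holds, and fix $1\le p<\infty$ and $\alpha\in(0,1)$. Then, in probability,
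\[
n^{3/8}\bar r_p(\alpha)\to\left\{E|Z|^p\int_a^bv(t)^{p/2}dt\right\}^{1/p},\qquad
\frac{\|F-\bar F\|_p}{\bar r_p(\alpha)}\to2^{-1/2}.
\]
\end{proposition}

The radius $r_p(\alpha)$ is of order $n^{-1/3}$. Thus moving the center from the median to the most plausible point enlarges the ball by a factor of order $n^{1/24}$, and changes its limiting coverage from one to zero.

\subsection{A universal limit in the supremum norm}

Let $\widehat t_n\in[a,b]$ be a point at which $|\hF-F|$ is within $n^{-1/2}$ of its supremum.

\begin{theorem}\label{thm:sup}
Suppose Assumption~\ref{as} holds, and fix $\alpha\in(0,1)$. Then
\[
\frac{n^{3/8}\{r_\infty(\alpha)-\|F-\hF\|_\infty\}}{v(\widehat t_n)^{1/2}}\to\Nor\{\Phi^{-1}(1-\alpha),\,1/2\}
\]
in distribution. In particular,
\[
\Pr\{\|F-\hF\|_\infty\le r_\infty(\alpha)\}\to\Phi\{\sqrt2\,\Phi^{-1}(1-\alpha)\},
\]
and the band of fiducial probability $\Phi\{\Phi^{-1}(1-\alpha)/\sqrt2\}$ has limiting coverage $1-\alpha$.
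\end{theorem}

Table~1 evaluates the two formulas. The recalibrated band needs no estimate of $f$ or $g$. It also works differently from a band based on an extreme value limit, whose radius estimates a quantile of the supremum error. The fiducial radius follows the \emph{realized} error to within $O_p(n^{-3/8})$. This is of smaller order than the scale $n^{-1/3}(\log n)^{-2/3}$ of the Gumbel fluctuations in \citet{dkl12}.

\begin{center}
{\bf Table 1}. Limits from Theorems~\ref{thm:Lp} and~\ref{thm:sup}, in percent.\\[4pt]
\begin{tabular}{lcccc}
Level $1-\alpha$&80&90&95&99\\ \hline
Coverage, $1\le p<\infty$&0&0&0&0\\
Coverage, $p=\infty$&88.3&96.5&99.0&99.95\\
Fiducial probability giving coverage $1-\alpha$, $p=\infty$&72.4&81.8&87.8&95.0
\end{tabular}
\end{center}

These are limits for fixed $F$ and $G$. The scales involved differ by small powers of $n$, so convergence may be slow, and we make no claim about moderate sample sizes. We also do not treat several inspections per subject, where the path representation used below is not available.

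\subsection{Gaussian approximation of the fiducial samples}\label{sec:gauss}

The proofs rest on a quantitative local description of the fiducial distribution. To state it, fix $\epsilon_0>0$ such that $[a-3\epsilon_0,b+3\epsilon_0]$ lies in the open interval of Assumption~\ref{as}. Let $J_k=\{i:t_i\in[a-k\epsilon_0,b+k\epsilon_0]\}$ for $k=1,2,3$, and set
\[
N=\lceil n^{3/4}\log^2n\rceil,\qquad M=\lceil n^{2/3}\log n\rceil,\qquad q=\lceil n^{1/2}\rceil,\qquad\eta=n^{-3/8}\log^3n.
\]
Write $F_i,\sigma_i,\beta_i$ for the values of $F,\sigma,\beta$ at $t_i$, and put $c_i=n^{-1/3}c(t_i)$, $v_i=n^{-3/4}v(t_i)$ and $\kappa_i=2v_i/\sigma_i^2$. Define
\[
h_i=F^L(t_i)-F_i,\qquad w_{ij}=\frac{\kappa_i}2e^{-\kappa_i|j-i|}1\{|j-i|<N\},\qquad m_i=\sum_jw_{ij}(\delta_j-F_j).
\]

We call an event \emph{negligible} if its probability is $O(n^{-K})$ for every $K$. We write $X=\Ot(x_n)$ if $\{|X|>x_n\log^Cn\}$ is negligible for some constant $C$. Such statements are uniform in all indices and parameters, so polynomially many of them can be used simultaneously. By exponential bounds for uniform spacings, outside a negligible event,
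\begin{equation}\label{eq:spacing}
|G(t_j)-G(t_i)-(j-i)/n|\le n^{-1}|j-i|^{1/2}\log^2n\qquad(0\le i,j\le n+1),
\end{equation}
where $t_0=0$ and $t_{n+1}=\infty$. From now on we condition on inspection times satisfying \eqref{eq:spacing}. All estimates are uniform over such times, so the unconditional results follow. Unless stated otherwise, probabilities refer jointly to $\delta$ and the fiducial sample. Let $\mathcal G_k$ be the $\sigma$-field generated by $\delta$ and $U_1^\star,\ldots,U_k^\star$, and let $W_1$ be the Wasserstein distance of order one.

\begin{proposition}\label{prop:local}
Under Assumption~\ref{as}, the following hold for $i,j\in J_1$ with $|j-i|\le N$.

(a) The event $|h_i|>\eta$ is negligible. Moreover,
\[
F^U(t_i)-F^L(t_i)=\Ot(n^{-1/2}),\qquad h_j-h_i=\Ot(n^{-1/2}+n^{-3/4}|j-i|^{1/2}).
\]

(b) The conditional law of $h_i$, given either $\mathcal G_{i-N}$ or $\mathcal G_0$, is within $\Ot(n^{-1/2})$ of $\Nor(m_i,v_i)$ in $W_1$.
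\end{proposition}

By (a), $\|F^\star-F^L\|_\infty=\Ot(n^{-1/2})$, and this is the only property of $F^\star$ that we use. It also holds for the linear interpolation of \citet{chk21} if the grid covers $[a,b]$ with mesh $O(n^{-1/2})$.

We can now explain informally why the norms behave so differently. The variance of $m_i$ is about $v_i/2$. So $h_i$ has total variance about $3v_i/2$, and covariance about $v_i$ with each observation near $t_i$. Subtracting $h_i$ from these observations therefore lowers all their covariances by $v_i/2$. Since isotonic regression commutes with shifts, $\hF(t_i)-F(t_i)$ behaves like $\hF(t_i)-F^\star(t_i)$ plus independent $\Nor(0,v_i/2)$ noise. This effect is akin to the covariance penalty in prediction \citep{efron04}. An integral norm averages over about $n^{1/4}$ nearly independent stretches, which suppresses the fluctuations and exposes this systematic deficit. The supremum is decided at one location, where the fluctuation of $h_i$ dominates the deficit.

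\appendix
\numberwithin{equation}{section}
\bigskip
\begin{center}{\bf\Large Appendix}\end{center}

\section{Preliminaries}

We use the following published results, together with the max-min and greatest convex minorant descriptions of isotonic regression \citep{rwd88}.

\emph{Strong approximation} \citep{sakh84}. Let $X_1,\ldots,X_k$ be independent and centered, with $\theta E(|X_j|^3e^{\theta|X_j|})\le EX_j^2$ for some $\theta>0$ and all $j$. They can be coupled with independent centered normal variables $X_j'$ of the same variances so that, for an absolute constant $C_0>0$,
\[
E\exp\Big\{C_0\theta\max_l\Big|\sum_{j\le l}(X_j-X_j')\Big|\Big\}\le1+\theta\Big(\sum_jEX_j^2\Big)^{1/2}.
\]

\emph{Association} \citep{kr80}. Under the uniform distribution on a bounded open set that is closed under coordinatewise maxima and minima, any two bounded nondecreasing functions have nonnegative covariance.

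\emph{Chernoff's distribution} \citep{g89,bw14}. The density of $\Ch$ is continuous, symmetric and positive, with tails $\exp[-\{2/3+o(1)\}|x|^3]$.

Since $F\circ G^{-1}$ has a positive Lipschitz derivative on the relevant range, \eqref{eq:spacing} gives
\begin{equation}\label{eq:design}
F_j-F_i=\beta_i(j-i)/n+\Ot\{|j-i|^{1/2}/n+(j-i)^2/n^2\}\qquad(i,j\in J_3).
\end{equation}
It also gives $t_j-t_i=\Ot(|j-i|/n)$ on $J_3$, and $|F_j-F_i|\asymp|j-i|/n$ there when $|j-i|\ge q$. By Hoeffding's inequality, outside a negligible event,
\begin{equation}\label{eq:data}
\Big|\sum_{j=r}^s(\delta_j-F_j)\Big|\le(s-r+1)^{1/2}\log n\qquad(1\le r\le s\le n).
\end{equation}

Two facts about negligible events will be used without comment. By Markov's inequality, for each $K$, the conditional probability of such an event is below $n^{-K}$ outside another negligible event. By the Cauchy--Schwarz inequality, such an event contributes $O(n^{-K})$ to the mean of any variable whose second moment is polynomially bounded.

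\section{Lemma~\ref{lem:window} and its proof}

Fix $i\in J_2$ and data satisfying \eqref{eq:data}. In this section we shift the indices so that $i-N,i,i+N$ become $0,N,2N$. For $0<A<\min(B,D)$, let $\mu_{A,B,D}$ be the uniform law on the set of $u\in(0,D)^{2N}$ that obey the order constraints in \eqref{eq:poly} and satisfy
\[
u_j>A\ \text{ if }\delta_j=0,\qquad u_j<B\ \text{ if }\delta_j=1.
\]
For $0\le j\le2N$, put
\[
y_j=\max[\{A\}\cup\{u_k:k\le j,\ \delta_k=1\}],\qquad z_j=\min[\{B\}\cup\{u_k:k>j,\ \delta_k=0\}],
\]
and $H_j=\log(y_j/F_j)$. Given the other coordinates of $U^\star$, the coordinates $1,\ldots,2N$ have law $\mu_{A,B,1}$ with $A=F^L(t_0)$ and $B=F^U(t_{2N})$, provided $A>0$. In that case $y_j=F^L(t_j)$ and $z_j=F^U(t_j)$.

The set carrying $\mu_{A,B,D}$ is closed under coordinatewise maxima and minima. Raising $A$ amounts to conditioning on an increasing event, and lowering $B$ or $D$ to conditioning on a decreasing event. By association,
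\begin{equation}\label{eq:mono}
\text{the law of $(y,z)$ is stochastically nondecreasing in $(A,B,D)$.}
\end{equation}

\begin{lemma}\label{lem:window}
Suppose $|\log(A/F_0)|\le\eta$ and $|\log(B/F_{2N})|\le\eta$. Then, under $\mu_{A,B,1}$:

(a) $H_j-H_k=\Ot(n^{-1/2}+n^{-3/4}|j-k|^{1/2})$ for $0\le j,k\le2N$, and $z_N-y_N=\Ot(n^{-1/2})$;

(b) the event $|H_N|>\eta/3$ is negligible, and the law of $y_N-F_N$ is within $\Ot(n^{-1/2})$ of $\Nor(m_N,v_N)$ in $W_1$.
\end{lemma}

\begin{proof}
\emph{Step 1: a weighted random walk.} Let $\xi_j=\log(y_j/y_{j-1})$, and integrate out the coordinates at which $y$ does not move. An index with $\delta_j=0$ contributes $1-y_j$. An index with $\delta_j=1$ contributes $y_j$ if $y$ does not move, and $dy_j=y_j\,d\xi_j$ if it does. So the law of the path is proportional to
\[
1\{y_{2N}<B\}\prod_{j=1}^{2N}y_j^{\delta_j}(1-y_j)^{1-\delta_j}1\{y_j<1\}\,\nu_j(d\xi_j),
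\]
where $\nu_j$ is a unit mass at zero plus $\delta_j$ times Lebesgue measure on $(0,\infty)$. The factor multiplying $\nu_j$ is log-concave in $H_j$. It is therefore proportional to $\exp\{s_jH_j-V_j(H_j)\}$, where $V_j$ takes values in $[0,\infty]$ and, for $x$ near zero,
\[
s_j=\frac{\delta_j-F_j}{1-F_j},\qquad V_j(x)=\frac{\rho_jx^2}2+O(|x|^3),\qquad\rho_j=\frac{(1-\delta_j)F_j}{(1-F_j)^2}.
\]
Set $V=\sum_{j=1}^{2N}V_j(H_j)$ and $S_k=\sum_{j=k}^{2N}s_j$. Summation by parts and \eqref{eq:data} give $S_k=O(n^{3/8}\log^2n)$. Define
\[
\pi=F_N,\qquad\rho=\frac\pi{1-\pi},\qquad\lambda=\pi(n/\beta_N)^{1/2},\qquad\tau^2=\frac{2\pi}{\lambda^3},
\]
and note that $\rho\tau^2=\kappa_N^2$.

For $|x|\le\eta$ and $|\gamma|\le n^{3/8}\log^4n$, put $\lambda_k=\lambda-\gamma-S_k$, so that $\lambda_k/\lambda=1+\Ot(n^{-1/8})$. Let $P_{x,\gamma}$ be the law under which $H_0=x$ and the $\xi_k$ are independent, with laws proportional to $e^{-\lambda_k\xi}\nu_k(d\xi)$. When $\delta_k=1$, this means that $\xi_k$ is exponential with rate $\lambda_k$ with probability $1/(1+\lambda_k)$, and is zero otherwise. Since $\sum_js_jH_j-\sum_kS_k\xi_k$ is constant, the path law under $\mu_{A,B,1}$ with $A=F_0e^x$ and any $B>A$ is proportional to
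\begin{equation}\label{eq:tilt}
e^{-V}(y_{2N}/B)^{\lambda-\gamma}1\{y_{2N}<B\}\,dP_{x,\gamma}.
\end{equation}

\emph{Step 2: Gaussian coupling.} Let
\[
\tH_j=x+\tau^2\sum_{k\le j}(S_k+\gamma)+\tau\mathbb B(j),\qquad\tV=\frac\rho2\sum_{j=1}^{2N}\tH_j^2.
\]
We couple $H$, under $P_{x,\gamma}$, with $\tH$ so that the following holds. For every $K$ there is a $C$ such that, outside an event of probability at most $\exp(-\log^Kn)$, for all $j,k$,
\begin{equation}\label{eq:couple}
\begin{gathered}
|H_j-\tH_j|\le n^{-1/2}\log^Cn,\qquad|\tH_j-\tH_k|\le n^{-3/4}|j-k|^{1/2}\log^Cn,\\
|V-\tV|\le n^{-1/8}\log^Cn,\qquad V\le\log^Cn.
\end{gathered}
\end{equation}

We first record an averaging bound. Since $F_k-\pi=\Ot(n^{-1/4})$, \eqref{eq:data} shows that the sum of $\delta_k-\pi$, or of $\rho_k-\rho$, over at most $q$ consecutive indices is $\Ot(n^{1/4})$. Suppose a sequence $\varphi_k$ is bounded by $\bar\varphi$ and oscillates by at most $\varphi'$ over any $q$ consecutive indices. Splitting into blocks of length $q$ gives
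\begin{equation}\label{eq:avg}
\Big|\sum_{k\le j}(\delta_k-\pi)\varphi_k\Big|+\Big|\sum_{k\le j}(\rho_k-\rho)\varphi_k\Big|=\Ot(n^{1/2}\bar\varphi+n^{3/4}\varphi').
\end{equation}

For the means, we have
\[
E\xi_k=\frac{\delta_k}{\lambda_k(1+\lambda_k)}=\delta_k\{\lambda^{-2}+2\lambda^{-3}(S_k+\gamma)\}+\Ot(n^{-5/4}).
\]
Apply \eqref{eq:avg} with $\varphi_k=1$, and with $\varphi_k=S_k+\gamma$, for which $\bar\varphi=\Ot(n^{3/8})$ and $\varphi'=\Ot(n^{1/4})$. It shows that replacing $\delta_k$ by $\pi$ changes the partial sums of $E\xi_k$ by $\Ot(n^{-1/2})$. Also $\log(F_j/F_0)=j\pi/\lambda^2+\Ot(n^{-1/2})$ by \eqref{eq:design}. Hence $EH_j=E\tH_j+\Ot(n^{-1/2})$.

For the fluctuations, let $X_k=\lambda(\xi_k-E\xi_k)$. When $\delta_k=1$, both $EX_k^2$ and $E(|X_k|^3e^{|X_k|/2})$ are of exact order $1/\lambda$. So the strong approximation applies with a fixed $\theta$. It approximates the partial sums of $\xi_k-E\xi_k$ by those of normal variables with variances $2\delta_k\lambda^{-3}\{1+\Ot(n^{-1/8})\}$. Rescale these variables to have variances $2\delta_k\lambda^{-3}$, write their partial sums as $\tau\mathbb B(\pi^{-1}\sum_{k\le j}\delta_k)$, and then replace the time argument by $j$. The time argument moves by $\Ot(n^{1/2})$. Thus the rescaling and the time change each introduce a normal error with standard deviation $\Ot(n^{-1/2})$. This proves the first bound in \eqref{eq:couple}.

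The second bound follows from normal tails, since $\tau\asymp n^{-3/4}$ and the drift per step is $\Ot(n^{-9/8})$. In the rest of this step the logarithmic powers may depend on $K$. The first two bounds give $\tH_j=\Ot(n^{-3/8})$, and hence $\tV=\Ot(1)$ and $V=\sum_j\rho_j\tH_j^2/2+\Ot(n^{-1/8})$. Finally apply \eqref{eq:avg} to $\varphi_k=\tH_k^2$, for which $\bar\varphi=\Ot(n^{-3/4})$ and $\varphi'=\Ot(n^{-7/8})$. This proves \eqref{eq:couple}, after enlarging $C$.

\emph{Step 3: proof of (a).} Take $x=\log(A/F_0)$ and $\gamma=0$. The weight in \eqref{eq:tilt} is at most one, and we bound its mean from below. The normal variable $\tH_{2N}$ has mean $\Ot(n^{-3/8})$ and standard deviation of order $n^{-3/8}\log n$. So there is a $K_0$ such that it falls in any given subinterval of $[-2\eta,2\eta]$ of length $n^{-1/2}$ with probability at least $2\exp(-\log^{K_0}n)$. Apply \eqref{eq:couple} with $K=K_0$, and choose the subinterval with right endpoint $\log(B/F_{2N})-2n^{-1/2}\log^Cn$. With probability at least $\exp(-\log^{K_0}n)$, we then have
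\[
0<\log(B/y_{2N})\le4n^{-1/2}\log^Cn,\qquad V\le\log^Cn.
\]
Since $\lambda\asymp n^{1/2}$, the mean weight is at least $\exp(-\log^{K_1}n)$ for some $K_1$. The path law under $\mu_{A,B,1}$ thus has density at most $\exp(\log^{K_1}n)$ with respect to $P_{x,0}$. A second application of \eqref{eq:couple}, with $K=K_1+2$, proves the bound on $H_j-H_k$.

Given the path, the $u_j$ with $\delta_j=0$ are independent and uniform on $(y_j,1)$. A fraction bounded away from zero of the indices $N+1,\ldots,N+q$ have $\delta_j=0$. Hence $y_N\le z_N\le y_{N+q}+n^{-1/2}\log^2n$ outside a negligible event. The bound just proved gives $y_{N+q}-y_N=\Ot(n^{-1/2})$, and (a) follows.

\emph{Step 4: proof of (b).} On the coupling space of Step~2, let $Q$ and $\widetilde Q$ be the probability measures with densities proportional to $e^{-V}$ and $e^{-\tV}$. Both weights are at most one. By Jensen's inequality, $Ee^{-\tV}\ge e^{-E\tV}\ge\exp(-\log^{K_2}n)$ for some $K_2$. Apply \eqref{eq:couple} with $K=K_2+2$. Its exceptional event is then negligible under both measures, and off that event
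\begin{equation}\label{eq:ratio}
dQ/d\widetilde Q=1+\Ot(n^{-1/8}).
\end{equation}

Under $\widetilde Q$, the vector $(\tH_1,\ldots,\tH_{2N})$ is normal. Up to a constant, its log density is
\[
-\frac1{2\tau^2}\sum_k(\tH_k-\tH_{k-1})^2-\frac\rho2\sum_k\tH_k^2+\sum_ks_k\tH_k+\gamma\tH_{2N}.
\]
Let $\kappa>0$ solve $2\cosh\kappa-2=\rho\tau^2$, so that $\kappa=\kappa_N\{1+O(n^{-3/2})\}$. Inverting the tridiagonal precision matrix gives the covariances
\[
\Gamma_{jk}=\frac{\tau^2\sinh(\kappa j)}{\sinh\kappa}\,\chi_k\quad(j\le k),\qquad
\chi_k=\frac{\cosh\{\kappa(2N+1/2-k)\}}{\cosh\{\kappa(2N+1/2)\}},
\]
and the means $x\chi_j+\gamma\Gamma_{j,2N}+\sum_k\Gamma_{jk}s_k$. Each row of $\Gamma$ is unimodal with maximum $O(n^{-3/4})$. Summation by parts therefore gives $\sum_k\Gamma_{jk}s_k=O(n^{-3/8}\log^2n)=o(\eta)$. Because $\kappa N\asymp\log^2n$, the numbers $\chi_N$, $\chi_{2N}$ and $\Gamma_{N,2N}$ are smaller than any power of $1/n$, and
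\[
\Gamma_{Nk}=w_{Nk}/\rho+O(n^{-2}),\qquad\Gamma_{2N,2N}\asymp n^{-3/4}.
\]
Thus $\pi\tH_N$ has variance $v_N+O(n^{-2})$. Up to $O(n^{-1})$, its mean is
\[
(1-\pi)\sum_kw_{Nk}s_k=m_N+\sum_kw_{Nk}(F_k-\pi)s_k=m_N+\Ot(n^{-5/8}),
\]
where we summed by parts against weights of total variation $\Ot(n^{-1})$.

Off the exceptional event, $y_N-\pi=\pi\tH_N+\Ot(n^{-1/2})$, and both sides are $\Ot(n^{-3/8})$. Test against functions with Lipschitz constant one that vanish at zero, and use \eqref{eq:ratio}. This shows that the $W_1$ bound in (b) holds under $Q$. The event $|H_N|>\eta/3$ is negligible under $\widetilde Q$, and hence under $Q$.

It remains to pass from $Q$ to $\mu_{A,B,1}$. Draw a path from $Q$, and let $\log(B'/y_{2N})$ be an independent exponential variable with rate $\lambda-\gamma$. By \eqref{eq:tilt}, the conditional law of the path given $B'$ is its law under $\mu_{F_0e^x,B',1}$. Let $Q^\pm$ correspond to $x=\pm\eta$ and $\gamma=\pm2\eta/\Gamma_{2N,2N}$. By the formula for the means, $\log(B'/F_{2N})=\pm2\eta+o(\eta)$ outside an event negligible under $Q^\pm$. So \eqref{eq:mono} gives, uniformly in $r$ and for every $K$,
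\[
Q^-(y_N>r)-O(n^{-K})\le\mu_{A,B,1}(y_N>r)\le Q^+(y_N>r)+O(n^{-K}).
\]
All three laws of $y_N$ are supported in $[0,1]$, and $W_1$ is the $L_1$ distance between distribution functions. Both assertions of (b) follow.
\end{proof}

\section{Proof of Proposition~\ref{prop:local}}

\begin{proof}
We must verify the boundary conditions of Lemma~\ref{lem:window}. Return to the original indices, and let
\[
\Delta_i=\max\left\{\left|\log\frac{F^L(t_i)}{F_i}\right|,\ \left|\log\frac{F^U(t_i)}{F_i}\right|\right\}.
\]

\emph{Step 1: a crude bound.} We cover the polytope by boxes, as do \citet{nicolay26} and \citet{loots26}. For a nondecreasing sequence $\varphi$ with values in $\{0,1/q,\ldots,1\}$, let $R_\varphi\subset[0,1]^n$ be the box on which $u_j\le\varphi_j+1/q$ if $\delta_j=1$, and $u_j\ge\varphi_j$ if $\delta_j=0$. There are at most $(n+1)^q$ such sequences.

The polytope \eqref{eq:poly} contains the box on which $u_j<F_j$ if $\delta_j=1$, and $u_j>F_j$ if $\delta_j=0$. That box has volume $L=\prod_jF_j^{\delta_j}(1-F_j)^{1-\delta_j}$, the probability of the observed $\delta$. So ${\Pr}^\star(U^\star\in R_\varphi)\le\min\{1,\operatorname{vol}(R_\varphi)/L\}\le\{\operatorname{vol}(R_\varphi)/L\}^{1/2}$. Averaging over $\delta$,
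\begin{align*}
\Pr(U^\star\in R_\varphi)&\le\prod_j\left[\{F_j(\varphi_j+1/q)\}^{1/2}+\{(1-F_j)(1-\varphi_j)\}^{1/2}\right]\\
&\le\exp\Big\{\frac n{2q}-\frac18\sum_j(\varphi_j-F_j)^2\Big\}.
\end{align*}
Outside a negligible event, every $\varphi$ with $U^\star\in R_\varphi$ therefore satisfies $\sum_j(\varphi_j-F_j)^2\le n^{1/2}\log^2n$. This applies to the sequences $F^L(t_j)$ and $F^U(t_{j-1})$, rounded down to multiples of $1/q$. By monotonicity, a deviation of at least $n^{-1/7}$ at an index in or next to $J_2$ would force deviations of at least $n^{-1/7}/2$ at order $n^{6/7}$ indices. These would contribute order $n^{4/7}$ to the sum. Hence, outside a negligible event,
\begin{equation}\label{eq:crude}
\max_{i\in J_2}\Delta_i=O(n^{-1/7}).
\end{equation}

\emph{Step 2: a maximum principle.} Let $i\pm N\in J_2$. Condition on data satisfying \eqref{eq:data} and on the coordinates of $U^\star$ outside $(i-N,i+N]$. This fixes $A=F^L(t_{i-N})$ and $B=F^U(t_{i+N})$, and by \eqref{eq:crude} we may assume $A>0$. Put
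\[
x=\max\{|\log(A/F_{i-N})|,\ |\log(B/F_{i+N})|,\ \eta\}-\eta\ge0.
\]
Multiplication by $e^{-x}$ maps $\mu_{A,B,1}$ to $\mu_{Ae^{-x},Be^{-x},e^{-x}}$. By \eqref{eq:mono}, the latter is dominated by the law with parameters $(F_{i-N}e^\eta,F_{i+N}e^\eta,1)$, to which Lemma~\ref{lem:window} applies. So $e^{-x}F^U(t_i)\le F_ie^{\eta/2}$ outside a negligible event. Similarly, multiplication by $e^x$ and comparison with the parameters $(F_{i-N}e^{-\eta},F_{i+N}e^{-\eta},1)$ give $e^xF^L(t_i)\ge F_ie^{-\eta/2}$. Thus, outside a negligible event, for all such $i$,
\[
\Delta_i\le\max(\Delta_{i-N},\Delta_{i+N},\eta)-\eta/2.
\]

Suppose $\Delta_i>\eta/2$ at an index within distance $N$ of $J_1$. Then one of $\Delta_{i\pm N}$ is at least $\Delta_i+\eta/2$. We can repeat this step order $n/N$ times without leaving $J_2$, and reach a value of order at least $\eta n/N\asymp n^{-1/8}\log n$. This contradicts \eqref{eq:crude}.

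So, outside a negligible event, $\Delta_i\le\eta/2$ at all these indices. In particular $|h_i|\le\eta$, and the hypothesis of Lemma~\ref{lem:window} holds, for all $i\in J_1$. Since $h_j=F_j(e^{H_j}-1)$, part (a) of that lemma gives the rest of (a). Its part (b), averaged over the coordinates on which we no longer condition, gives (b).
\end{proof}

\section{Lemma~\ref{lem:npmle} and its proof}

We next transfer the NPMLE to a Gaussian model, as is customary for isotonic estimators \citep{d07,dkl12}. By the strong approximation with $\theta=1/2$, there are independent $Y_j\sim\Nor(F_j,\sigma_j^2)$ such that
\begin{equation}\label{eq:kmt}
\max_k\Big|\sum_{j\le k}(\delta_j-Y_j)\Big|=\Ot(1).
\end{equation}
We take the fiducial sample to be conditionally independent of $Y$ given $\delta$. For $y\in\mathbb R^n$ and $i\in J_2$, define
\[
e_i(y)=\max_{i-M\le r\le i}\ \min_{i\le s\le i+M}\ \frac{y_r+\cdots+y_s}{s-r+1}-F_i.
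\]
This function depends only on the $y_j$ with $|j-i|\le M$, and it is nondecreasing in each of them. Adding a constant to all of them adds the same constant to $e_i(y)$. Write
\[
e_i=e_i(Y),\qquad\he_i=\hF(t_i)-F_i,\qquad\tm_i=\sum_jw_{ij}(Y_j-F_j).
\]
Summation by parts in \eqref{eq:kmt}, and a geometric sum, give
\begin{equation}\label{eq:m}
\tm_i-m_i=\Ot(n^{-3/4}),\qquad\var(\tm_i)=\{1+o(1)\}\sigma_i^2\kappa_i/4=\{1/2+o(1)\}v_i.
\end{equation}

\begin{lemma}\label{lem:npmle}
Let $\widetilde F_1,\ldots,\widetilde F_n$ be the isotonic regression of $Y$.

(a) For $i\in J_2$, we have $e_i=\widetilde F_i-F_i$ outside a negligible event, and $e_i,\he_i=\Ot(n^{-1/3})$.

(b) For $i\in J_1$, we have $e_{i-q}-\Ot(n^{-1/2})\le\he_i\le e_{i+q}+\Ot(n^{-1/2})$.

(c) For $i\in J_1$, the law of $e_i$ is within $\Ot(n^{-1/2})$ of the law of $c_i\Ch$ in $W_1$.
\end{lemma}

\begin{proof}
(a) Outside a negligible event, \eqref{eq:data} holds for $Y$ as well as for $\delta$. For either sequence, let $[r,s]$ be the level set of the isotonic regression that contains $i$. The average over any initial segment of $[r,s]$ is at least the fitted value, and the average over any final segment is at most that value. Suppose $s-r>M$, and compare the two segments of length $\lfloor M/3\rfloor$. The average of $F_j$ over the final one exceeds that over the initial one by order at least $M/n$. The noise contributes only $O(M^{-1/2}\log n)=o(M/n)$, a contradiction.

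So $s-r\le M$. The pair $(r,s)$ is a saddle point in the max-min formula, so the local and global formulas agree. Choosing the endpoint $i+M$ in the minimum, or $i-M$ in the maximum, gives $|e_i|,|\he_i|=O(M/n)$.

(b) By \eqref{eq:kmt}, the greatest convex minorants of the two partial sum processes differ by $\Ot(1)$. Comparing their difference quotients over $q$ steps gives
\[
\widetilde F_{i-q}-\Ot(1/q)\le\hF(t_i)\le\widetilde F_{i+q}+\Ot(1/q).
\]
Now use (a) and $F_{i\pm q}-F_i=O(n^{-1/2})$.

(c) The variable $e_i$ is the left slope at zero of the greatest convex minorant, on $[-M-1,M]$, of the linearly interpolated partial sums of $Y_{i+k}-F_i$, anchored at zero. Embed the standardized $Y_{i+k}$ as the unit increments of $\mathbb B$. By \eqref{eq:design} and $\sigma_{i+k}-\sigma_i=\Ot(n^{-1/3})$, these partial sums are uniformly within $\Ot(1)$ of
\[
X(x)=\sigma_i\mathbb B(x)+\beta_ix^2/(2n).
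\]
By Brownian scaling and stationarity of increments, the minimizer of $X(x)-yx$ has the law of $(n/\beta_i)(y+c_i\Ch)$. So the slope $\ell(x)$ of the greatest convex minorant of $X$ on the whole line has the law of $\beta_ix/n+c_i\Ch$.

Taking $y=\pm\beta_iM/(2n)$ shows that, outside a negligible event, this minorant touches $X$ within distance $M/4$ of each of $\pm M/2$. On $[-M/4,M/4]$ it then agrees with the minorant computed on $[-M-1,M]$. As in (b), we obtain $\ell(-q)-\Ot(n^{-1/2})\le e_i\le\ell(q)+\Ot(n^{-1/2})$. Hence
\[
E|e_i-\ell(0)|\le E\{\ell(q)-\ell(-q)\}+\Ot(n^{-1/2})=2\beta_iq/n+\Ot(n^{-1/2}).\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:Lp} and Proposition~\ref{prop:median}}

Let $I$ be the set of indices $i$ for which $[t_i,t_{i+1})$ meets $[a,b]$, and let $l_i=\Ot(1/n)$ be the length of the intersection. Sums over $i$ run over $I$.

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
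Put $\phi(x)=|x|^p$ and $\epsilon_n=n^{-p/3-1/6}$. Every argument of $\phi$ below is $\Ot(n^{-1/3})$, and on this range $\phi$ has Lipschitz constant $\Ot(n^{-(p-1)/3})$. An error of $\Ot(n^{-1/2})$ in the arguments, whether uniform, on average or in $W_1$, therefore costs $\Ot(\epsilon_n)$.

\emph{Step 1: concentration.} By Proposition~\ref{prop:local}(a),
\[
D_n:=\|F-\hF\|_p^p-\|F^\star-\hF\|_p^p=\sum_il_i\{\phi(\he_i)-\phi(\he_i-h_i)\}+\Ot(\epsilon_n).
\]
The $i$th summand is $\mathcal G_i$-measurable. Since $h_i=\Ot(n^{-3/8})$, it is bounded by $\Ot(n^{-7/8}\epsilon_n)$ after truncation on a negligible event. Subtract its conditional mean given $\mathcal G_{i-N}$. Within each residue class modulo $N$ this gives martingale differences. By the Azuma--Hoeffding inequality, their total over all classes is
\[
\Ot\{N(n/N)^{1/2}n^{-7/8}\epsilon_n\}=\Ot(\epsilon_n).
\]

Proposition~\ref{prop:local}(b) lets us replace $h_i$ by $m_i+v_i^{1/2}Z$ in the conditional means, with $Z$ independent of everything else. Next we replace $m_i$ by $\tm_i$, using \eqref{eq:m}. We also replace $\he_i$ by $e_i$, since Lemma~\ref{lem:npmle} and telescoping give
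\[
\sum_il_i|\he_i-e_i|\le\Ot(1/n)\sum_i(\widetilde F_{i+q}-\widetilde F_{i-q})+\Ot(n^{-1/2})=\Ot(n^{-1/2}).
\]
The $i$th summand now depends only on the $Y_j$ with $|j-i|<N$, and it is still $\Ot(n^{-7/8}\epsilon_n)$. Hoeffding's inequality, applied after truncation in each residue class modulo $2N$, yields
\begin{equation}\label{eq:D}
D_n=\sum_il_i\{E\phi(e_i)-E\phi(e_i-\tm_i-v_i^{1/2}Z)\}+\Ot(\epsilon_n).
\end{equation}
The same argument applied to $\sum_il_i\phi(e_i)$, together with Lemma~\ref{lem:npmle}(c), gives
\begin{equation}\label{eq:loss}
\|F-\hF\|_p^p=n^{-p/3}E|\Ch|^p\int_a^bc(t)^pdt+\Ot(n^{-p/3-1/8}).
\end{equation}

\emph{Step 2: a convolution identity.} Fix $i$. In the definition of $\tm_i$, replace $w_{ij}$ by $v_i/\sigma_j^2$ for $|j-i|\le M$, and call the result $m_i'$. Since $\kappa_iM=\Ot(n^{-1/12})$, each of these $2M+1$ weights changes by $\Ot(n^{-5/6})$. So $m_i'-\tm_i=\Ot(n^{-1/2})$, and we may use $R=m_i'+v_i^{1/2}Z$ in place of $\tm_i+v_i^{1/2}Z$ in \eqref{eq:D}. We have
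\[
\cov(R,Y_j)=v_i\quad(|j-i|\le M),\qquad\var(R)=\{3/2+o(1)\}v_i.
\]

Restrict $Y$ to the indices $|j-i|\le M$, and let $\Sigma$ be its diagonal covariance matrix. The normal vector $Y'=Y-R\mathbf 1$ has the same mean as $Y$. Its covariance matrix is
\[
\Sigma-\omega\mathbf 1\mathbf 1^{\mathsf T},\qquad\omega=2v_i-\var(R)=\{1/2+o(1)\}v_i>0.
\]
Adding one independent $\Nor(0,\omega)$ variable to all coordinates of $Y'$ therefore recovers the law of $Y$. Since $e_i(\cdot)$ commutes with shifts, $e_i(Y')=e_i-R$ and
\begin{equation}\label{eq:conv}
E\phi(e_i)-E\phi(e_i-R)=E\chi\{e_i(Y')\},\qquad\chi(x)=E\phi(x+\omega^{1/2}Z)-\phi(x).
\end{equation}
By convexity, $\chi\ge0$.

\emph{Step 3: the constant.} After standardization by $\Sigma$, the laws of $Y'$ and $Y$ differ in only one direction. In that direction the variances are $1-\omega\sum_{|j-i|\le M}\sigma_j^{-2}=1-\Ot(n^{-1/12})$ and $1$. So their density ratio is $1+o(1)$ outside a set that is negligible under both laws. Because $\chi\ge0$, this and Lemma~\ref{lem:npmle}(c) give
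\[
E\chi\{e_i(Y')\}=\{1+o(1)\}E\chi(c_i\Ch)+\Ot(\epsilon_n).
\]
Let $\Psi(x)=E|\Ch+x|^p$. The density of $\Ch$ is continuous and rapidly decreasing, so $\Psi''$ is continuous and polynomially bounded, with $\Psi''(0)=\psi_p$. Since $\omega^{1/2}/c_i\to0$,
\[
E\chi(c_i\Ch)=c_i^pE\{\Psi(\omega^{1/2}Z/c_i)-\Psi(0)\}=\{1/4+o(1)\}\psi_pc_i^{p-2}v_i.
\]
This is of order $n^{-p/3-1/12}=n^{1/12}\epsilon_n$. By \eqref{eq:D} and \eqref{eq:conv}, outside a negligible event,
\[
D_n=n^{-p/3-1/12}\left\{\frac{\psi_p}4\int_a^bc(t)^{p-2}v(t)\,dt+o(1)\right\}.
\]
Dividing by \eqref{eq:loss} and taking $p$th roots, we find that, outside a negligible event,
\[
\|F^\star-\hF\|_p/\|F-\hF\|_p=1-\{\Lambda_p+o(1)\}n^{-1/12}.
\]
Except on a negligible set of data, the fiducial probability that this relation fails is less than $n^{-K}$. The relation then holds for all fiducial quantiles of levels in $[n^{-K},1-n^{-K}]$, which is the first assertion. The second follows by taking $\epsilon<|\Lambda-\Lambda_p|$.
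\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:median}]
A law at small $W_1$ distance $x$ from $\Nor(0,1)$ has median $O(x^{1/2})$. So Proposition~\ref{prop:local} gives $\bar F(t)-F(t)=m_i+\Ot(n^{-7/16})$, uniformly for $t\in[t_i,t_{i+1})\cap[a,b]$. Apply the martingale argument of Step~1 above to $\sum_il_i|h_i-m_i|^p$, and the Hoeffding argument to $\sum_il_i|\tm_i|^p$. With \eqref{eq:m}, this gives
\begin{align*}
\|F^\star-\bar F\|_p^p&=\{1+o(1)\}E|Z|^p\sum_il_iv_i^{p/2},\\
\|F-\bar F\|_p^p&=\{1+o(1)\}E|Z|^p\sum_il_i(v_i/2)^{p/2}
\end{align*}
outside a negligible event. Both limits follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:sup}}

\begin{proof}
Let $(i^*,s^*)$ maximize $se_i$ over $(i,s)\in I\times\{-1,1\}$, with ties broken by a fixed rule. We show that the supremum is decided near $i^*$, and that selecting $i^*$ does not change the limit law of the standardized $m_{i^*}$.

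\emph{Step 1: reduction to the Gaussian model.} Let $I^+$ and $I^-$ be obtained from $I$ by adding and removing $q$ indices at each end. By Lemma~\ref{lem:npmle}(b) and $h_{i\pm q}-h_i=\Ot(n^{-1/2})$,
\[
\max_{I^-}|e_i-h_i|-\Ot(n^{-1/2})\le\|F^\star-\hF\|_\infty\le\max_{I^+}|e_i-h_i|+\Ot(n^{-1/2}).
\]
The same bounds hold for $\|F-\hF\|_\infty$, with $h_i$ replaced by zero.

The set $I^+\setminus I^-$ consists of two stretches of $2q$ indices. By the monotonicity of $\widetilde F_i$ and Lemma~\ref{lem:npmle}(c) at their endpoints, the maximum of $|e_i|$ over this set is $O_p(n^{-1/3})$. On the other hand, $n^{1/3}\max_{I^-}|e_i|\to\infty$ in probability. Indeed, the $e_i$ taken at spacing $2M+1$ are independent, Lemma~\ref{lem:npmle}(c) applies to each of them, and $\Ch$ has unbounded support. Since $\eta=o(n^{-1/3})$, the maxima over $I^-$, $I$ and $I^+$ agree with probability tending to one, with or without $h_i$. Thus
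\begin{equation}\label{eq:red}
\begin{aligned}
\|F-\hF\|_\infty&=s^*e_{i^*}+o_p(n^{-3/8}),\\
\|F^\star-\hF\|_\infty&=\max_I|e_i-h_i|+o_p(n^{-3/8}).
\end{aligned}
\end{equation}

\emph{Step 2: the highest peak is isolated.} Put $\vartheta=\eta\log n$, and define the set of near maximizers
\[
\mathcal M_x(y)=\Big\{(j,s)\in I\times\{-1,1\}:\ se_j(y)\ge\max_{k\in I}|e_k(y)|-x\Big\}.
\]
We claim that, with probability tending to one,
\begin{equation}\label{eq:gap}
s=s^*\quad\text{and}\quad|j-i^*|\le3M\qquad\text{for all }(j,s)\in\mathcal M_\vartheta(Y).
\end{equation}

Partition $I$ into consecutive blocks of $M$ indices, the last possibly shorter. For a block $\mathcal B$ and a sign $s$, call a pair $(j,s')\in I\times\{-1,1\}$ \emph{remote} if $s'\ne s$ or $j$ is at distance more than $2M$ from $\mathcal B$. Let
\[
L_{\mathcal B,s}=\max_{i\in\mathcal B}se_i-\max_{(j,s')\text{ remote}}s'e_j.
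\]
Add $2s\vartheta$ to every $Y_j$ with $j$ within distance $M$ of $\mathcal B$. This raises $se_i$ by $2\vartheta$ on $\mathcal B$, and it raises $s'e_j$ for no remote pair. So it raises $L_{\mathcal B,s}$ by at least $2\vartheta$.

The log likelihood ratio of this shift is normal with variance $O(M\vartheta^2)=\Ot(n^{-1/12})$. The likelihood ratio is thus $1+o(1)$ outside a set that is negligible under both laws. Uniformly in $(\mathcal B,s)$, it follows that
\[
\Pr(L_{\mathcal B,s}\ge0)\le\{1+o(1)\}\Pr(L_{\mathcal B,s}>\vartheta)+O(n^{-2}).
\]
If $L_{\mathcal B,s}>0$, then $(i^*,s^*)$ is not remote from $(\mathcal B,s)$. At most six pairs $(\mathcal B,s)$ have this property. Hence
\[
\sum_{\mathcal B,s}\Pr(0\le L_{\mathcal B,s}\le\vartheta)\le o(1)\sum_{\mathcal B,s}\Pr(L_{\mathcal B,s}>\vartheta)+o(1)=o(1).
\]
The block containing $i^*$ has $L_{\mathcal B,s^*}\ge0$. It therefore has $L_{\mathcal B,s^*}>\vartheta$ with probability tending to one, which proves \eqref{eq:gap}.

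\emph{Step 3: no selection effect.} Partition the integers into consecutive cells of length $\lceil n^{7/10}\rceil$. If the offset of the partition is uniformly random, then $i^*$ lies within distance $3M$ of a cell boundary with probability $O(M/n^{7/10})=o(1)$. Fix a deterministic offset for which this probability is $o(1)$, and intersect the cells with $I$.

For each nonempty cell $\mathcal C$, fix an index $i_{\mathcal C}\in\mathcal C$, and put
\[
\zeta_{\mathcal C}=\tm_{i_{\mathcal C}}/\var(\tm_{i_{\mathcal C}})^{1/2},\qquad Y^{\mathcal C}=Y-\zeta_{\mathcal C}\cov(Y,\zeta_{\mathcal C}).
\]
Then $\zeta_{\mathcal C}$ is standard normal and independent of $Y^{\mathcal C}$. Each coordinate of $\cov(Y,\zeta_{\mathcal C})$ is $O(n^{-3/8})$. So, outside a negligible event, $\max_j|Y_j-Y_j^{\mathcal C}|\le\vartheta/4$ for all cells. Each $e_j(\cdot)$ has Lipschitz constant one in the maximum norm, and therefore
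\[
\mathcal M_0(Y)\subset\mathcal M_{\vartheta/2}(Y^{\mathcal C})\subset\mathcal M_\vartheta(Y).
\]

Let $\mathcal A_{\mathcal C,s}$ be the event $\mathcal M_{\vartheta/2}(Y^{\mathcal C})\subset\mathcal C\times\{s\}$. It is independent of $\zeta_{\mathcal C}$. By the first inclusion, outside a negligible event it implies $i^*\in\mathcal C$ and $s^*=s$. By the second inclusion, \eqref{eq:gap} and the choice of offset, one of these events occurs with probability tending to one. Writing $\mathcal C^*$ for the cell of $i^*$, we obtain
\[
\Pr(s^*\zeta_{\mathcal C^*}\le x)=\sum_{\mathcal C,s}\Pr(\mathcal A_{\mathcal C,s})\Phi(x)+o(1)=\Phi(x)+o(1).
\]
For $i\in\mathcal C$, the weights $w_{ij}$ and $w_{i_{\mathcal C}j}$ differ by $\Ot(n^{-3/4-1/20})$, at $O(N)$ indices $j$. So $\tm_i-\tm_{i_{\mathcal C}}=\Ot(n^{-3/8-1/20})$. Together with \eqref{eq:m}, this yields
\begin{equation}\label{eq:zeta}
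\zeta_n:=s^*m_{i^*}/v_{i^*}^{1/2}\to\Nor(0,1/2)\quad\text{in distribution.}
\end{equation}

\emph{Step 4: the fiducial quantile.} Outside a negligible event, $\max_I|h_i|\le\eta<\vartheta/2$. Every maximizer of $s(e_i-h_i)$ then belongs to $\mathcal M_\vartheta(Y)$. By Proposition~\ref{prop:local}(a), $h_j-h_{i^*}=\Ot(n^{-5/12})$ for $|j-i^*|\le3M$. So \eqref{eq:red} and \eqref{eq:gap} give
\[
\|F^\star-\hF\|_\infty-\|F-\hF\|_\infty=-s^*h_{i^*}+o_p(n^{-3/8}).
\]
Conditioning on $(\delta,Y)$ fixes $(i^*,s^*)$ and leaves the fiducial distribution unchanged. Proposition~\ref{prop:local}(b) holds for all $i\in I$ simultaneously. Hence the conditional law of $\zeta_n-s^*h_{i^*}/v_{i^*}^{1/2}$ converges weakly to $\Nor(0,1)$, in probability. Taking quantiles,
\[
r_\infty(\alpha)-\|F-\hF\|_\infty=v_{i^*}^{1/2}\{\Phi^{-1}(1-\alpha)-\zeta_n+o_p(1)\}.
\]

Finally, let $\widehat t_n\in[t_i,t_{i+1})$. By Lemma~\ref{lem:npmle}(b) and Step~1, with probability tending to one, one of $i\pm q$ is the index of a pair in $\mathcal M_\vartheta(Y)$. So \eqref{eq:gap} gives $\widehat t_n-t_{i^*}\to0$, and hence $n^{3/4}v_{i^*}/v(\widehat t_n)\to1$, in probability. The limit law now follows from \eqref{eq:zeta}. The coverage tends to the probability that a $\Nor\{\Phi^{-1}(1-\alpha),1/2\}$ variable is nonnegative, which is $\Phi\{\sqrt2\,\Phi^{-1}(1-\alpha)\}$.
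\end{proof}

\end{document}
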